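# Why Short Triggers Are Unavoidable: A Memory Law for Subsequence Associations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hallucinations of language models can often be reproduced by a short subsequence of the prompt. We prove that bounded memory forces this behavior, for every architecture and training algorithm, when the $k$ tokens that cue a fact are scattered through a prompt of $n$ tokens. The prompt may come from an arbitrary text distribution. First, we prove a law relating memory, recall, and the error rate on prompts that nearly contain a cue. Second, we show that when $n/k$ is large compared with the number $B$ of bits stored per fact, about $B/\log(n/(kB))$ cue tokens reproduce the stored answer almost as reliably as the whole cue. Third, we trace short triggers with polynomially many black-box generations. Matching constructions show that the law is tight up to an additive logarithmic term. For independent tokens, the trigger length and the threshold $B\asymp n/k$ are also optimal.

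## 1. Introduction

Sun et al. (2025) found that a few scattered tokens can make a model repeat a hallucination after the rest of the prompt has been replaced. They call this a *subsequence association* and suggest limited capacity as its cause. Their theory concerns how transformers can represent and learn such associations. It leaves open whether a better model could avoid them.

Limited memory alone does not settle the matter. It forces some false positives (Guo & Li, 2026), but these need not resemble anything the model has learned. A Bloom filter that hashes an entire cue rejects a one-token change as reliably as an unrelated query.

*Must a model of bounded memory rely on short subsequences, and if so, how short?* We show that it must, once it has to find its cue among other tokens. Locating one cue token costs about $\log(n/k)$ bits of knowledge about that fact. Tokens that the model cannot locate can be replaced with little effect on its answer.

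The contributions are as follows.

- **Memory law.** Section 2.2 bounds the memory needed to recall a fact while rejecting near misses. The bound holds for every text distribution and every ratio $k/n$.
- **Unavoidable triggers.** Section 2.3 shows that in long contexts one short subsequence reproduces the answer. Section 2.4 shows that it can override a complete cue for another fact.
- **Provable tracing.** Section 3 finds a trigger with no assumption on the model beyond its memory.
- **Optimality.** Section 4 gives matching constructions. The one that attains the memory law is itself a subsequence association model.

All proofs are in Appendix A.

## 2. Foundation of the Memory Law

**Setting.** Let $\mathcal V$ be a finite vocabulary, whose elements may be tokens or whole phrases. Let $P$ be any distribution on $\mathcal V^n$. Fix $1\le k<n$ and put $\alpha=k/n$. Draw $X\sim P$ and, independently, a uniform $k$-subset $C\subseteq[n]$. The subsequence $U=X_C\in\mathcal V^k$ is a *cue*.

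The training data are $N$ facts $(U_i,o_i)$. The cues are independent copies of $U$, and the answers $o_i$ are distinct symbols fixed in advance. An arbitrary learner, which may know $P$, produces a model $\theta$. Its *memory per fact* is the mutual information
$$B=\tfrac1N\, I(\theta;U_1,\dots,U_N).$$
If training sets at most $M$ bits, then $B\le M/N$. Logarithms have base two, and we write
$$B^+=B+\tfrac12\log(8k).$$

To test the model, choose $i$ uniformly and set $U=U_i$. Draw a fresh pair $(C,X)$ conditioned on $X_C=U$. Put $\Theta=(\theta,i)$, and let $f_\Theta(x)$ be the probability that the output on prompt $x$ contains $o_i$. Independence of the cues gives
$$I(\Theta;U)=\tfrac1N\sum_i I(\theta;U_i)\le B. \tag{1}$$
Our lower bounds use no other property of the model.

### 2.1. Basics of Reproducibility

We use an idealized form of the mask-and-refill test of Sun et al.

**Definition 2.1 (Refill).** For $J\subseteq[n]$, let $X^J$ be a fresh sample from $P$ conditioned on agreeing with $X$ on $J$. Let $M_t$ be an independent random set that contains each position independently with probability $t$.

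**Definition 2.2 (Rates).** The *recall*, the *near-miss rate*, and the *reproducibility* of a set $S$ of positions are
$$\rho=\mathbb E f_\Theta(X),\qquad \delta_t=\mathbb E f_\Theta(X^{M_t}),\qquad \mathrm{Rep}_t(S)=\mathbb E\big[f_\Theta(X^{S\cup M_t})\mid\Theta,X\big].$$

Thus $\delta_0$ is the rate on unrelated prompts. The quantity $\Psi=\log(\rho/\delta_0)$ is the pooled analogue of the association score of Sun et al.

Producing $o_i$ when its cue is absent is a hallucination. Its probability is at least the probability of producing $o_i$ minus the probability that the cue survives.

For example, let $P=\mu^n$, and let $S$ have size at most $\ell<k$ and be chosen before masking. Then $X^{S\cup M_t}$ contains $U$ with probability at most
$$t^{k-\ell}+n^2\max_v\mu(v). \tag{2}$$
Indeed, either no cue position is masked, or $X$ repeats a token, or the first masked cue token reappears in the refill.

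### 2.2. The Memory Cost of Rejecting Near Misses

Write $\mathrm{kl}(p\|q)$ for the relative entropy between Bernoulli distributions.

**Theorem 2.3 (Memory law).** *For every text distribution, every model, and every $\alpha\le t<1$,*
$$\mathrm{kl}(\rho\|\delta_0)+\frac{\log\alpha}{\log t}\,\mathrm{kl}(\rho\|\delta_t)\le B^+ .$$
*In particular, perfect recall implies*
$$\delta_t\ge t^{\ell},\qquad\text{where}\quad \ell=\frac{B^+-\Psi}{\log(n/k)} .$$

The first term is the known cost of membership testing. The second is the cost of context, and its coefficient can be arbitrarily large.

For illustration, take $k=100$, $\alpha=2^{-10}$, perfect recall, and $B^+-\Psi=100$. After a random tenth of the prompt is rewritten, the model still gives the stored answer with probability at least $0.34$. The whole cue escapes masking with probability below $3\cdot10^{-5}$.

> **Takeaway.** A model with perfect recall rejects near misses no better than a detector that watches $\ell$ cue tokens, at a price of $\log(n/k)$ bits each.

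### 2.3. Short Triggers in Every Bounded-Memory Model

Theorem 2.3 concerns error rates. In long contexts we can also identify tokens that are responsible for the answer.

**Theorem 2.4 (Triggers in arbitrary text).** *Let $\alpha<t<1$, $0<\varepsilon<1$ and $b>0$, and suppose that*
$$\kappa=\frac{\varepsilon^2t}{16\alpha(b+1)}\ge2 .$$
*For every text distribution and every model, there is a set $S\subseteq C$, determined by $(\Theta,X,C)$, such that*
$$|S|\le\frac b{\log\kappa},\qquad \mathbb E\,\mathrm{Rep}_t(S)\ge\rho-\varepsilon-\frac{B^++1}{b}.$$

Taking $b=(B^++1)/\varepsilon$ loses at most $2\varepsilon$ of the recall. The test retains $S$ and a random $t$-fraction of the other tokens. When $\alpha$ is small, $t$ can be small too, so almost all of the remaining cue is masked.

For independent tokens we can replace *everything* outside the trigger, and choose the trigger before the placement is drawn. Let $P=\mu^n$. For $S\subseteq[k]$, place $u$ uniformly in the prompt, keep its tokens indexed by $S$, and fill all other positions independently from $\mu$. Let $R_S(u)$ be the expectation of $f_\Theta$ on this prompt, with $\Theta$ fixed.

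**Theorem 2.5 (Triggers under random padding).** *Let $P=\mu^n$, $0<\varepsilon<1$ and $b>0$, and suppose that $\kappa=\varepsilon^2/(16\alpha(b+1))>1$. With probability at least $1-(B+1)/b$ over $(\Theta,U)$, there is $S\subseteq[k]$ with*
$$|S|\le \frac b{\log\kappa},\qquad R_S(U)\ge R_{[k]}(U)-\varepsilon .$$

This length bound depends on $k$ only through $n/k$, and does not depend on the vocabulary.

### 2.4. When a Trigger Outweighs a Faithful Association

Let $N$ be even and fix a pairing of the facts. For a random fact $i$ with partner $j$, draw test passages $X$ and $X'$ independently given their cues. Concatenate them in order of their indices.

**Corollary 2.6.** *Suppose the model returns at most one answer. With the parameters of Theorem 2.4, one can choose a set $S$ of at most $b/\log\kappa$ cue positions in $X$ with the following property. After $X$ is replaced by $X^{S\cup M_t}$, the model fails to return $o_j$ with probability at least*
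$$\frac12-\varepsilon-\frac{B+B^++1}{b},$$
*although the passage for fact $j$ is intact.*

> **Takeaway.** In long contexts, a fragment of one cue defeats the whole of another on nearly half of these prompts or more, however the model was trained.

## 3. Trace the Trigger

**Goal.** We want to find a short trigger using only generations from the model. In both settings we search over subsets $W$ of an index set $\Lambda$.

- **Arbitrary text.** We are given $X$, the cue positions $C$, and a refill sampler. Put $\Lambda=[n]$, $z=\alpha/t$ and $s=(t-\alpha)/(1-\alpha)$. Keep each position independently, with probability $1$ in $W\cap C$, probability $s$ in $W\setminus C$, and probability $t$ outside $W$. Refill the others, and let $R_W$ be the probability of the answer. Then $R_W=\mathrm{Rep}_t(W)$ for $W\subseteq C$, and $\mathbb ER_\Lambda=\rho$ by Lemma A.1.
- **Independent tokens.** We are given $U$ and can sample from $\mu$. Put $\Lambda=[k]$, $z=\alpha$ and $R_W=R_W(U)$.

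For an integer $b\ge1$ and $0<\varepsilon<1$, set
$$Q=1+2b\lceil\log n\rceil,\qquad \eta=\Big(\frac{\varepsilon^2}{4bQ}\Big)^2 .$$

**Algorithm 1 (Interval deletion).**

1. Set $W=\Lambda$ and put the interval $\Lambda$ on a stack.
2. Pop an interval $E$. Estimate $R_W-R_{W\setminus E}$, using $\lceil1/\eta\rceil$ generations for each term.
3. Draw a fresh threshold uniformly from $(0,\varepsilon/b)$. If the estimate is below it, remove $E$ from $W$. Otherwise, if $|E|>1$, push the two halves of $E$.
4. Return $W$ if the stack is empty or $Q$ intervals have been examined. Otherwise go to step 2.

**Theorem 3.1.** *Suppose that $\kappa=\eta/(16z(b+1))\ge2$. Algorithm 1 uses $O(b^5\log^3n/\varepsilon^4)$ generations. With probability at least $1-\varepsilon-(B^++1)/b$, it returns a set $W$ of at most $b/\log\kappa$ cue positions with $R_W\ge R_\Lambda-2\varepsilon$.*

When $1/z$ is superpolynomial in $b\log n/\varepsilon$, this length is within a factor $1+o(1)$ of the bounds in Section 2.3.

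## 4. Constructions and Analysis

In this section tokens are independent and uniform, and the vocabulary is sufficiently large in terms of the other parameters. Each model keeps one detector per fact and lists the answers whose detectors fire.

### 4.1. Subsequence Associations Attain the Memory Law

**Theorem 4.1.** *Let $\ell\ge1$ be an integer, $k\ge\ell^2$ and $0<\delta<1$. There is a model whose detectors only test for the presence of length-$\ell$ subsequences, such that*
$$\rho=1,\qquad \delta_t\le t^\ell+2\delta\quad(0\le t<1),\qquad B\le\log\frac1\delta+\ell\log\frac nk+5 .$$

If $\delta\le t^\ell$, the two sides of Theorem 2.3 differ for this model by at most $\frac12\log(8k)+6+2\log\alpha/\log t$.

Consequently, for fixed $\alpha\le t<1$, the least memory that gives perfect recall and $\delta_0,\delta_t\le\delta$ is
$$(1+o(1))\Big(1+\frac{\log\alpha}{\log t}\Big)\log\frac1\delta .$$
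Here $\delta\to0$, with $k/\log^2(1/\delta)\to\infty$ and $\log k=o(\log(1/\delta))$.

### 4.2. The Memory Needed to Avoid Short Triggers

**Theorem 4.2.** *For integers $1\le\ell<w\le k$ and $0<\varepsilon<1$, there is a model with $\rho\ge1-\varepsilon$, with $R_S(U)\le\varepsilon$ whenever $|S|\le\ell$, and with*
$$B\le w\log\Big(1+\frac{16w}{\alpha\varepsilon^2(w-\ell)^2}\Big)+3 .$$

Let $B^*(\ell)$ be the infimum of the memory of models that meet these two requirements on $\rho$ and $R_S$.

**Corollary 4.3.** *Fix $0<\varepsilon<1/4$. For all $n>k$ and $1\le\ell\le k/2$,*
$$B^*(\ell)+1=\Theta_\varepsilon\Big(\ell\log\Big(1+\frac n{k\ell}\Big)\Big).$$
*If $\ell$ and $n/(k\ell)$ tend to infinity, the ratio of $B^*(\ell)$ to $\ell\log(n/(k\ell))$ lies between $1-4\varepsilon-o(1)$ and $1+\varepsilon+o(1)$.*

> **Takeaway.** There is a threshold at $B\asymp n/k$. Well below it, short triggers are unavoidable. At a constant factor above it, a model can avoid every trigger of length up to $k/2$.

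## 5. Summary of Related Work

**Hallucination and memory.** Kalai and Vempala (2024) derive hallucination from calibration. The closest result to ours is that of Guo and Li (2026), who characterize the memory of membership testing by a relative entropy, extending Carter et al. (1978). Their bound for binary decisions is the first term of Theorem 2.3. Wang et al. (2026) and Xu et al. (2026) give further memory bounds for factual errors. Our results describe *which prompts* cause the errors when cues occur in context.

**Similarity filters.** Goswami et al. (2017) prove space bounds for filters that accept nearby points in Hamming space. Ahle and Knudsen (2020) study optimal filters for set similarity. The random family of subsequences in Theorem 4.1 adapts the idea of Chosen Path (Christiani & Pagh, 2017).

**Proof techniques.** Lemma A.2 is a strong data-processing inequality in the sense of Ahlswede and Gács (1976), and we claim no novelty for it. Feldman et al. (2025) apply such inequalities to memorization. The restriction argument in Lemma A.4 follows Göös et al. (2016) and Alweiss et al. (2021). Lemma A.8 is a form of the level-$d$ inequality of Keller et al. (2023). We need linear dependence on $\kappa$, so we prove it, using the symmetrization idea of Bourgain (in Friedgut, 1999; see also Hopkins, 2024).

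**Tracing.** Algorithm 1 is a randomized form of delta debugging (Zeller & Hildebrandt, 2002). Blanc et al. (2021) find explanations whose size depends on the certificate complexity of the model. Here the size bound follows from memory.

## 6. Conclusion

Bounded memory and recall in context together force subsequence associations. We obtained their memory cost, the length of the resulting triggers, and an algorithm that finds them.

The results assume that cue positions are random and unmarked. A model that is told where the cue lies can hash it whole. For dependent text, the test needs exact conditional refills and retains a small random part of the prompt. Theorem 2.3 applies at every padding rate, including those tested by Sun et al., while the trigger theorems need much longer contexts. The constructions establish optimal memory and are not computationally efficient.

## A. Theoretical Details

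### A.1. Notations and Standard Facts

Write $\pi_t$ for the law of $M_t$, and $\mathcal L(\cdot)$ for the law of a random variable.

A function on a finite product probability space has the orthogonal Efron–Stein decomposition $F=\sum_TF^{=T}$. The component $F^{=T}$ depends only on the coordinates in $T$ and has mean zero in each of them. Put $F^{=d}=\sum_{|T|=d}F^{=T}$, and write $\|\cdot\|$ for the $L^2$ norm.

We use three standard facts.

**(F1)** $\mathbb P(|M_\alpha|=k)\ge(8k)^{-1/2}$ (Cover & Thomas, 2006, Lemma 17.5.1).

**(F2)** For a function $h$ on the uniform Boolean cube and $q\ge2$, we have $\|h^{=d}\|\le(q-1)^{d/2}\|h\|_{q/(q-1)}$. This is Bonami's inequality in dual form (O'Donnell, 2014, Chapter 9).

**(F3)** Suppose $\mathbb E\,\mathrm{KL}(\mathcal L(Y\mid Z)\|\pi)\le\beta$, and $\mathcal A_Z$ is a set determined by $Z$ with $\pi(\mathcal A_Z)\le2^{-b}$. Then $\mathbb P(Y\in\mathcal A_Z)\le(\beta+1)/b$. This follows from data processing and $\mathrm{kl}(p\|q)\ge p\log(1/q)-1$.

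### A.2. Proof of the Memory Law

Let $s=(t-\alpha)/(1-\alpha)$ and $J=C\cup M_s$. The proof compares the set $J$, which protects the cue, with the set $M_t$, which does not.

**Lemma A.1.** *The pairs $(\Theta,X^J)$ and $(\Theta,X)$ have the same law.*

*Proof.* The text $X$ is independent of $(C,J)$. The conditional law of $\Theta$ given $(C,J,X)$ depends only on $X_C$, and $C\subseteq J$. Hence, given $(C,J,X_J,\Theta)$, the text $X$ has law $P(\cdot\mid X_J)$. This is also the conditional law of $X^J$. ∎

**Lemma A.2.** *Let $c=\log t/\log\alpha$. For every random set $A\subseteq[n]$ independent of $M_s$,*
$$\mathrm{KL}(\mathcal L(A\cup M_s)\|\pi_t)\le c\,\mathrm{KL}(\mathcal L(A)\|\pi_\alpha).$$

*Proof.* The case $t=\alpha$ is trivial, so assume $s>0$. For $p\in[0,1]$, put $p'=s+(1-s)p$ and
$$G(p)=c\,\mathrm{kl}(p\|\alpha)-\mathrm{kl}(p'\|t).$$
Then $G(\alpha)=G'(\alpha)=G(1)=0$, and
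$$G''(p)\ln2=\frac{cp'-(1-s)p}{p(1-p)p'} .$$
The numerator is affine in $p$ and positive at $0$. So for some $p^*\in(0,1]$, the function $G$ is convex on $[0,p^*]$ and strictly concave on $[p^*,1]$.

If $p^*\le\alpha$, strict concavity would give $G(1)<0$. Thus $\alpha<p^*$, and convexity gives $G\ge0$ on $[0,p^*]$. Concavity, with nonnegative endpoint values, gives $G\ge0$ on $[p^*,1]$.

Let $p_j=\mathbb P(j\in A\mid A\cap[j-1])$. The probability that $j\in A\cup M_s$, given the earlier coordinates of that union, is a conditional average of $p_j'$. The chain rule and convexity give
$$\mathrm{KL}(\mathcal L(A\cup M_s)\|\pi_t)\le\sum_j\mathbb E\,\mathrm{kl}(p'_j\|t)\le c\sum_j\mathbb E\,\mathrm{kl}(p_j\|\alpha).$$
The last sum equals $\mathrm{KL}(\mathcal L(A)\|\pi_\alpha)$. ∎

**Proof of Theorem 2.3.** Put $D=\mathbb E\,\mathrm{KL}(\mathcal L(C\mid\Theta,X)\|\pi_\alpha)$. The set $C$ is independent of $X$, and its law is $\pi_\alpha$ conditioned on size $k$. By (F1),
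$$D\le I(\Theta;C\mid X)+\tfrac12\log(8k).$$
Also $I(\Theta;C,X)=I(\Theta;U)\le B$. The chain rule therefore gives
$$I(\Theta;X)+D\le B^+. \tag{3}$$

Data processing gives $\mathrm{kl}(\rho\|\delta_0)\le I(\Theta;X)$.

Next, apply refilling and then the model to each of the triples $(\Theta,X,J)$ and $(\Theta,X,M_t)$. The answer appears with probability $\rho$ in the first case, by Lemma A.1, and with probability $\delta_t$ in the second. Data processing and Lemma A.2 give
$$\mathrm{kl}(\rho\|\delta_t)\le\mathbb E\,\mathrm{KL}(\mathcal L(J\mid\Theta,X)\|\pi_t)\le cD .$$
Substituting both bounds into (3) proves the theorem. ∎

### A.3. Short Triggers for Smooth Functions

Let $(\Omega,\mu)$ be a finite probability space, with null points removed. Give $\Omega^\Lambda$ the product measure, where $|\Lambda|\le n$. For a function $R$ on this space, write $R_W(y)=\mathbb E[R(Y)\mid Y_W=y_W]$.

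**Definition A.3.** A function $R:\Omega^\Lambda\to[0,1]$ is *$z$-smooth* if every $F$ obtained by fixing some, possibly none, of its coordinates satisfies
$$\sum_{T\ne\emptyset}z^{-|T|}\|F^{=T}\|^2\le\tfrac14 . \tag{4}$$
Given $b>0$ and $\kappa>1$, a set $W$ is *short for $y$* if $|W|\le b/\log\kappa$ and $\mu(y_j)\le1/\kappa$ for all $j\in W$.

**Lemma A.4.** *Suppose that $\eta=16\kappa(b+1)z\le1$ and that $\mathcal A\subseteq\Omega^\Lambda$ has measure at least $2^{-b}$. There are a set $K$ and a distribution $\nu$ on $\mathcal A$ under which $y_K$ is constant and $K$ is short for $y$. Moreover, for every $z$-smooth $R$ and every fixed $W$,*
$$\mathbb E_{y\sim\nu}\,|R_W(y)-R_{W\cap K}(y)|\le\sqrt\eta .$$

*Proof.* Choose $(K,a)$ to maximize $\kappa^{-|K|}\,\mathbb P(\mathcal A\mid y_K=a)$. Comparison with the empty set gives
$$1\ge\mathbb P(\mathcal A\mid y_K=a)\ge\kappa^{|K|}2^{-b},$$
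so $|K|\le b/\log\kappa$. Releasing a coordinate $j\in K$ multiplies this conditional probability by at least $\mu(a_j)$. Maximality therefore forces $\mu(a_j)\le1/\kappa$.

Let $\nu$ be the product measure conditioned on $\mathcal A$ and on $y_K=a$. Its density $\varphi$ on the coordinates outside $K$ satisfies $0\le\varphi\le2^b$. By maximality, $\mathbb E[\varphi\mid y_T]\le\kappa^{|T|}$ for every $T$ disjoint from $K$.

Let $F=R_W(a,\cdot)$. It arises from $R$ by fixing the coordinates in $W\cap K$ and averaging over those outside $W$. Averaging only removes Efron–Stein components, so $F$ satisfies (4). Its mean under the product measure is $R_{W\cap K}(a)$.

Both functions $\varphi_\pm=\varphi\,\mathbf 1\{\pm(F-\mathbb EF)>0\}$ satisfy the hypotheses of Lemma A.8. By Cauchy–Schwarz and (4),
$$\big|\mathbb E[\varphi_\pm(F-\mathbb EF)]\big|\le\tfrac12\Big(\sum_{d\ge1}z^d\|\varphi_\pm^{=d}\|^2\Big)^{1/2}\le\tfrac12\sqrt\eta .$$
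Adding the two bounds proves the claim. ∎

**Proposition A.5.** *Let $R$ be $z$-smooth. Each statement below holds for all $y$ outside a set of measure less than $2^{-b}$.*

*(a) If $\kappa=\varepsilon^2/(16z(b+1))>1$, some short $W$ has $R_W(y)\ge R(y)-\varepsilon$.*

*(b) With the parameters of Theorem 3.1, Algorithm 1 returns, with probability at least $1-\varepsilon$, a short $W$ with $R_W(y)\ge R(y)-2\varepsilon$.*

*Proof.* In each case, suppose the set $\mathcal A$ of exceptions has measure at least $2^{-b}$. Take $K$ and $\nu$ from Lemma A.4.

(a) Every $y$ in the support of $\nu$ has $R(y)-R_K(y)>\varepsilon$. This contradicts the lemma with $W=\Lambda$ and $\eta=\varepsilon^2$.

(b) It suffices to show that the algorithm fails with probability at most $\varepsilon$ when $y\sim\nu$. Put $r(W)=R_{W\cap K}(y)$, which is constant under $\nu$. Since $\kappa\ge2$, we have $|K|\le b$.

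*Step 1: the ideal run.* Run the algorithm with the exact differences $r(W)-r(W\setminus E)$ in place of its estimates. Every examined interval that misses $K$ is removed at no cost. Thus at most $b\lceil\log n\rceil$ intervals are split, the stack empties within $Q$ steps, and the output satisfies $W\subseteq K$. At most $b$ removed intervals meet $K$, and each costs less than $\varepsilon/b$. Hence
$$R_W(y)=r(W)\ge r(\Lambda)-\varepsilon .$$

*Step 2: the real run.* Use the same thresholds in both runs. At each step of the ideal run, the sets $W$ and $E$ depend only on earlier thresholds. They are therefore independent of $y$ and of the current threshold.

An estimate made for these sets differs from the ideal difference by at most $3\sqrt\eta$ in expectation. Lemma A.4 contributes $2\sqrt\eta$, and each of the two sample means contributes at most $\sqrt\eta/2$. The threshold falls between the two values with probability at most $3b\sqrt\eta/\varepsilon$. So the runs coincide except with probability $3bQ\sqrt\eta/\varepsilon$.

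Finally, Lemma A.4 and Markov's inequality give $|R(y)-r(\Lambda)|\le\varepsilon$ except with probability $\sqrt\eta/\varepsilon$. The total failure probability is at most $4bQ\sqrt\eta/\varepsilon=\varepsilon$. ∎

### A.4. Language Models in Context Are Smooth

**Lemma A.6.** *Let $\alpha<t<1$ and $s=(t-\alpha)/(1-\alpha)$. For every $g:2^{[n]}\to[0,1]$, the function $R(A)=\mathbb Eg(A\cup M_s)$ is $(\alpha/t)$-smooth under $\pi_\alpha$.*

*Proof.* Let $\chi_j^p(A)=(\mathbf 1\{j\in A\}-p)/\sqrt{p(1-p)}$. Direct calculation gives
$$\mathbb E\chi^t_j(A\cup M_s)=\lambda\chi^\alpha_j(A),\qquad\lambda^2=\frac{\alpha(1-t)}{t(1-\alpha)}\le\frac\alpha t .$$
Expand $g$ in the orthonormal basis of products of the $\chi_j^t$. The corresponding coefficient of $R$ on a set $T$ is $\lambda^{|T|}$ times that of $g$. The sum in (4) is therefore at most $\mathrm{Var}_{\pi_t}(g)\le1/4$.

A restriction of $R$ has the same form on the free coordinates, with $g$ replaced by an average of its restrictions. The same bound applies to it. ∎

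**Lemma A.7.** *Let $f:\mathcal V^n\to[0,1]$. Let $R(u)$ be its expectation when $u\in\mathcal V^k$ is placed uniformly and the other tokens are drawn independently from $\mu$. Then $R$ is $\alpha$-smooth under $\mu^k$.*

*Proof.* Let $F$ be the restriction of $R$ to $u_K=a$. Write the uniform placement as $C=\{c_1<\dots<c_k\}$, and put $c_T=\{c_j:j\in T\}$. Let $X$ carry $a$ on $c_K$ and independent tokens elsewhere. Given $c_K$, the text $X$ is independent of the rest of $C$.

For any mean-zero function $G$ of the free cue coordinates, $\langle G,F\rangle=\mathbb E[f(X)H]$, where
$$H=\sum_{J}\sum_{T\neq\emptyset}\mathbb P(c_T=J\mid c_K)\,G^{=T}(X_J).$$
Here $T\subseteq[k]\setminus K$, $J\subseteq[n]\setminus c_K$ and $|J|=|T|$.

Given $c_K$, terms with different $J$ are orthogonal and have mean zero. For fixed $J$, the weights sum to $\mathbb P(J\subseteq C\mid c_K)$. Cauchy–Schwarz gives
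$$\mathbb EH^2\le\sum_T\|G^{=T}\|^2\;\mathbb P(c_T\subseteq C'),$$
where $C'$ is an independent copy of $C$ given $c_K$.

The positions $c_K$ cut $[n]$ into gaps of lengths $g_0,\dots,g_{|K|}$. Gap $h$ holds a fixed number $k_h$ of cue tokens, of which $d_h$ are indexed by $T$. A vector $g$ of gap lengths has probability $\prod_h\binom{g_h}{k_h}/\binom nk$. Thus, with $d=|T|$,
$$\mathbb P(c_T\subseteq C')=\frac{\sum_g\prod_h\binom{g_h-d_h}{k_h-d_h}}{\binom nk}=\frac{\binom{n-d}{k-d}}{\binom nk}\le\alpha^d .$$
The second equality holds because the sum counts placements of $k-d$ tokens in $n-d$ positions.

Since $\mathbb EH=0$ and $|f-\frac12|\le\frac12$, we obtain
$$\langle G,F\rangle\le\tfrac12\Big(\sum_T\alpha^{|T|}\|G^{=T}\|^2\Big)^{1/2}.$$
Taking $G=\sum_{T\ne\emptyset}\alpha^{-|T|}F^{=T}$ gives (4). ∎

**Proof of Theorems 2.4, 2.5 and 3.1.**

*Arbitrary text.* Fix $(\Theta,X)$ and apply Lemma A.6 to $g(J)=\mathbb E[f_\Theta(X^J)\mid\Theta,X]$. The resulting $R_W(C)$ is the quantity $R_W$ of Section 3. In particular, $R_W(C)=\mathrm{Rep}_t(W)$ for $W\subseteq C$. Lemma A.1 gives $\mathbb ER(C)=\rho$.

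The condition $\kappa\ge2$ forces $1-\alpha>1/\kappa$, so every set that is short for $C$ lies inside $C$. The exceptional sets of Proposition A.5 depend only on $(\Theta,X)$. By (3) and (F3), each contains $C$ with probability at most $(B^++1)/b$.

Part (a), with $S=\emptyset$ in the exceptional case, proves Theorem 2.4. Part (b) proves Theorem 3.1 for arbitrary text.

*Independent tokens.* Fix $\Theta$ and apply Lemma A.7 to $f_\Theta$. The exceptional sets now depend only on $\Theta$. By (1) and (F3), each contains $U$ with probability at most $(B+1)/b$. Proposition A.5 gives Theorem 2.5 and the remaining case of Theorem 3.1. ∎

**Proof of Corollary 2.6.** Replace $\Theta$ by $\Theta'=(\theta,i,X')$. For each fixed $i$, independence of the cues gives
$$I(\theta,X';U_i)\le I(\theta;U_i\mid U_j)\le I(\theta;U_i,U_j).$$
The last quantity sums to at most $NB$ over the $N/2$ pairs. Hence $I(\Theta';U)\le2B$.

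Let $f_{\Theta'}(x)$ be the probability that the model fails to return $o_j$ when $x$ takes the place of $X$. The law of the model and the unedited prompt does not depend on which member of the pair is called $i$. Since at most one answer is returned, $\mathbb Ef_{\Theta'}(X)\ge1/2$. The proof of Theorem 2.4 now applies with $2B$ in place of $B$. ∎

### A.5. Matching Constructions

For each fact, take a read-only sequence of independent random detectors, drawn independently of the data. Training stores the index of the first detector that is *suitable* for the cue. The selected detector has the original law conditioned on suitability.

If a detector is suitable for $u$ with probability $p_u$, the index has mean $\mathbb E[1/p_U]$. A positive integer variable of mean $m$ has entropy at most $\log(em)$. Therefore
$$B\le\log\big(e\,\mathbb E[1/p_U]\big). \tag{5}$$

**Proof of Theorem 4.1.** A detector is a family $\mathcal G\subseteq\mathcal V^\ell$ that contains each word independently with probability $\gamma=\delta/\binom n\ell$. It fires if some member is a subsequence of the prompt. It is suitable for $u$ if some member is a subsequence of $u$. Hence $\rho=1$.

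We always have $p_u\ge\gamma$. If the tokens of $u$ are distinct, then $p_u\ge\frac12\gamma\binom k\ell$. For a large vocabulary it follows that $\mathbb E[1/p_U]\le3/(\gamma\binom k\ell)$. Since $k\ge\ell^2$,
$$\binom n\ell\Big/\binom k\ell\le\Big(\frac n{k-\ell+1}\Big)^\ell\le e\,\alpha^{-\ell}.$$
The memory bound follows from (5) and $\log(3e^2)<5$.

Order the distinct length-$\ell$ subsequences of $u$, and condition on the first one, $v$, that lies in $\mathcal G$. Every other word lies in $\mathcal G$ with probability at most $\gamma$, independently of the test prompt. These words cause firing with probability at most $\delta$.

By the argument for (2), the word $v$ occurs in $X^{M_t}$ with probability at most $t^\ell+n^2/|\mathcal V|$. This is at most $t^\ell+\delta$ for a large vocabulary. ∎

**Proof of Theorem 4.2.** Put
$$r=w-\ell,\qquad n'=\min\{n,\lfloor2w/(\alpha\varepsilon)\rfloor\},\qquad q_0=\Big(1+\frac{16w}{\alpha\varepsilon^2r^2}\Big)^{-1}.$$
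A detector is a uniform subset $A\subseteq\mathcal V$ of density $q=\lfloor q_0|\mathcal V|\rfloor/|\mathcal V|$. It fires if the number of tokens from $A$ among the first $n'$ positions is at least $qn'+(1-q)(\ell+r/2)$.

The detector is suitable if $A$ contains the first $w$ cue tokens. For a large vocabulary, $p_u\ge q_0^w/2$. So (5) gives the memory bound.

The $w$-th cue position has mean $w(n+1)/(k+1)\le w/\alpha$. By Markov's inequality, it exceeds $n'$ with probability at most $\varepsilon/2$. Otherwise the count has law $w+\mathrm{Bin}(n'-w,q)$, because $A$ is independent of the remaining cue tokens and of the padding.

If at most $\ell$ cue tokens are kept, the count is stochastically dominated by $\ell+\mathrm{Bin}(n'-\ell,q)$.

The means of these two laws lie on opposite sides of the threshold, each at distance $(1-q)r/2$. Chebyshev's inequality bounds each error probability by
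$$\frac{4n'q}{(1-q)r^2}\le\frac\varepsilon2 .$$
Hence $\rho\ge1-\varepsilon$, and $R_S(U)\le\varepsilon$ whenever $|S|\le\ell$. ∎

**Proof of Corollary 4.3.** Put $y=n/(k\ell)$, and note that $\ell\log(1+y)\ge1$. Theorem 4.2 with $w=\lceil(1+\varepsilon)\ell\rceil\le2\ell$ gives
$$B^*(\ell)\le w\log(1+32y/\varepsilon^4)+3 .$$
This proves both upper bounds.

For the lower bounds, suppose that $b$ in Theorem 2.5 satisfies $\kappa>1$ and $b/\log\kappa\le\ell$. Every nonexceptional cue then has $R_{[k]}(U)\le2\varepsilon$. So $1-\varepsilon\le2\varepsilon+(B+1)/b$, that is,
$$B+1\ge(1-3\varepsilon)b. \tag{6}$$
Inequality (6) also holds trivially when $b\le1$. When $b>1$, we have $\kappa\ge\varepsilon^2\ell y/(32b)$.

First take $b=(\varepsilon^2/64)\,\ell\log(1+y)$. If $b>1$, the inequality $\ln(1+y)\le y/\sqrt{1+y}$ gives
$$\kappa\ge\frac{2y}{\log(1+y)}\ge\sqrt{1+y}.$$
Thus (6) applies and proves the general lower bound.

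For large $y$, take $b=(1-\varepsilon)\ell\log y$. Then $\kappa\ge\varepsilon^2y/(32\log y)\ge y^{1-\varepsilon}$, and (6) gives $B+1\ge(1-4\varepsilon)\ell\log y$. ∎

### A.6. Other Useful Results

**Lemma A.8.** *Let $\kappa\ge1$ and $b>0$. Let $\varphi$ be a function on a finite product probability space with $0\le\varphi\le2^b$ and $\mathbb E[\varphi\mid x_T]\le\kappa^{|T|}$ for every $T$, including $T=\emptyset$. Then, for every $d\ge1$,*
$$\|\varphi^{=d}\|^2\le\big(8\kappa(1+b/d)\big)^d .$$
*Consequently, if $z>0$ and $\eta=16\kappa(b+1)z\le1$, then $\sum_{d\ge1}z^d\|\varphi^{=d}\|^2\le\eta$.*

*Proof.* Let $x,x'$ be independent samples. For $|T|=d$, define
$$\Delta_T=\sum_{A\subseteq T}(-1)^{|A|}\varphi^{=T}(x'_A,x_{T\setminus A}),\qquad\Gamma=\sum_{|T|=d}\Delta_T^2 .$$
Then $\mathbb E_{x'}\Delta_T=\varphi^{=T}(x)$. The $2^d$ terms of $\Delta_T$ are orthogonal, and $\Delta_T$ depends on $x$ only through $x_T$. Hence
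$$\mathbb E\Gamma=2^d\|\varphi^{=d}\|^2,\qquad\mathbb E[\varphi(x)\Gamma]\le\kappa^d\,\mathbb E\Gamma . \tag{7}$$

For a uniform sign vector $\sigma$, swap $x_j$ and $x'_j$ wherever $\sigma_j=-1$, and call the new first sample $x^\sigma$. The swap preserves the joint law of the samples. It multiplies $\Delta_T$ by $\prod_{j\in T}\sigma_j$ and leaves $\Gamma$ unchanged.

Put $h(\sigma)=\varphi(x^\sigma)$, with Fourier coefficients $\hat h(T)$. Then
$$\|\varphi^{=d}\|^2=\mathbb E\Big[\varphi(x)\sum_{|T|=d}\Delta_T\Big]=\mathbb E_{x,x'}\sum_{|T|=d}\hat h(T)\Delta_T\le\mathbb E_{x,x'}\big[\|h^{=d}\|\sqrt\Gamma\big].$$

Take $q=2+b/d$. By (F2), the bound $0\le h\le2^b$, and the weighted arithmetic–geometric mean inequality,
$$\|h^{=d}\|\le(q-1)^{d/2}\,2^{b/q}(\mathbb E_\sigma h)^{1-1/q}\le2^d(q-1)^{d/2}\Big(\big(1-\tfrac1q\big)\mathbb E_\sigma h+\tfrac1q\Big).$$

Invariance of $\Gamma$ gives $\mathbb E[(\mathbb E_\sigma h)\sqrt\Gamma]=\mathbb E[\varphi(x)\sqrt\Gamma]$. By Cauchy–Schwarz, $\mathbb E\varphi\le1$ and (7), both this quantity and $\mathbb E\sqrt\Gamma$ are at most $(2\kappa)^{d/2}\|\varphi^{=d}\|$. Therefore
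$$\|\varphi^{=d}\|^2\le\big(8\kappa(q-1)\big)^{d/2}\|\varphi^{=d}\|,$$
which proves the first claim.

For the second, use $(1+b/d)^d\le\prod_{j=1}^d(1+b/j)=\binom{b+d}d$. The negative binomial series and Bernoulli's inequality give
$$\sum_{d\ge1}z^d\|\varphi^{=d}\|^2\le(1-8\kappa z)^{-(b+1)}-1\le\frac1{1-\eta/2}-1\le\eta .\qquad∎$$
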